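# How Far Does Extra Flow Move a GFlowNet? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) sample from a target distribution by following a balanced flow through a directed acyclic graph. Da Silva et al. (2025) gave upper and lower bounds on the total variation error caused by pushing extra flow through one edge. Their proof uses three lemmas to maximize and minimize a convex function over a simplex. We obtain both bounds, with the same constants and in the same generality, from one identity and one case distinction: a set of terminal states either contains a descendant of the perturbed edge or does not. The bounds for regular trees and the cases of equality follow directly. We also make explicit a sampling convention used in the original proof, show that both bounds can fail without it, and prove a replacement for that case.

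## 1 Introduction

A GFlowNet (Bengio et al., 2021; 2023) builds an object by walking through a state graph, choosing each edge in proportion to its flow. When the flow is balanced, objects are drawn in proportion to their rewards. Trained models are only approximately balanced, so it is natural to ask: *how much sampling error does one imbalanced edge cause?*

The main sensitivity result of da Silva et al. (2025), their Theorem 1, answers this for arbitrary state graphs and rewards. It bounds the total variation (TV) error on both sides in terms of the target probabilities of the terminal states below the edge. The original proof writes the error as a sum of absolute values and optimizes over all ways of dividing the extra flow. It shows that this sum is convex, places its maximum at a vertex of the simplex, evaluates it at the vertices, and finds its minimum by a separate argument. Regular trees are treated by another calculation.

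This note instead computes how much probability a *set* of terminal states gains. That quantity is linear in the extra flow, and both bounds can be read from it. The proof needs no convexity and no optimization over the division of the flow. It uses two standard facts, both proved here, and no result of the original paper. Table 1 lists the contents.

**Table 1: Results of this note.**

| Result | Statement | Proof |
|---|---|---|
| Short proof of the TV bounds for all state graphs and rewards | Thm. 1 | B.2 |
| Regular trees, by substitution | Rem. 1 | B.2 |
| Cases of equality | Cor. 1 | B.3 |
| Bounds under a different sampling convention | Prop. 1 | B.4 |

## 2 Background

**Notations.** A *state graph* is a finite directed acyclic graph $\mathcal G=(\mathcal S,\mathcal E)$ whose states are all reachable from an initial state $s_0$. Its *terminal states*, forming the set $\mathcal X$, are those without children. We omit the formal final state. If a walk may either stop or continue at some state, we give that state a terminal copy as an extra child. A *reward* is a function $R\colon\mathcal X\to[0,\infty)$ that is not identically zero, and $\pi\propto R$ is the target distribution. For a function $w$ on $\mathcal X$ and $A\subseteq\mathcal X$, we write $w(A)=\sum_{x\in A}w(x)$.

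**GFlowNets.** A GFlowNet $(\mathcal G,p_F,p_B,F)$ has a forward policy $p_F(u,\cdot)$ over the children of each nonterminal $u$, a backward policy $p_B(v,\cdot)$ over the parents of each $v\neq s_0$, and a flow $F\ge0$ with $F|_{\mathcal X}=R$. We put $Z=F(s_0)$. *Detailed balance* (DB) means that $F(u)p_F(u,v)=F(v)p_B(v,u)$ on every edge. Summing over the parents of $v$ gives

$$
F(v)=b(v)+\sum_{u:(u,v)\in\mathcal E}F(u)\,p_F(u,v)\qquad(v\in\mathcal S),\tag{1}
$$

where $b=Z\mathbf 1_{s_0}$. We call $b$ the *supply*, since it records where flow enters the network. The following is the usual sampling principle for GFlowNets (Bengio et al., 2021), stated for a general supply.

**Fact 1** (Flows are visiting probabilities). *Suppose that $F$ and $p_F$ satisfy (1) for some $b\ge0$ of total mass $B>0$. A walk that starts from $b/B$ and follows $p_F$ visits each state $v$ with probability $F(v)/B$.*

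In particular, DB implies $\pi=R/Z$.

**Total variation.** For probability distributions $p$ and $q$ on $\mathcal X$,

$$
\mathrm{TV}(p,q):=\frac12\sum_{x\in\mathcal X}|p(x)-q(x)|=\max_{A\subseteq\mathcal X}\big(p(A)-q(A)\big).\tag{2}
$$

Indeed, the differences $p(x)-q(x)$ sum to zero, so the positive ones make up half of the sum of absolute values. The maximum is attained by the set on which they are positive.

## 3 On the Effect of Extra Flow

### 3.1 The perturbed network

Fix a GFlowNet satisfying DB, an edge $(s,s^\star)$, and $\delta\ge0$. Let $\mathcal D$ be the set of terminal states reachable from $s^\star$, including $s^\star$ if it is terminal. We push $\delta$ extra units through $(s,s^\star)$ and let them split arbitrarily afterwards.

**Definition 1** (Perturbed network). Choose an entry state $a\in\{s,s_0\}$. An *extra flow* is a function $e\colon\mathcal E\to[0,\infty)$ such that:

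1. $e(s,s^\star)=\delta$, and $e$ vanishes on every edge that lies on no path from $a$ through $(s,s^\star)$ to $\mathcal X$.
2. At each nonterminal $v$, the outflow of $e$ minus its inflow equals $\delta\mathbf 1_a(v)$.

Give each edge $(u,v)$ the flow $\tilde f(u,v)=F(u)p_F(u,v)+e(u,v)$. Let $\tilde F$ be the outflow of $\tilde f$ at nonterminal states and its inflow at terminal states. Set $\tilde p_F(u,v)=\tilde f(u,v)/\tilde F(u)$, keeping $p_F$ wherever $\tilde F(u)=0$. Finally, let $\tilde p_T$ be the terminal distribution of the walk that follows $\tilde p_F$ and starts where the flow enters, that is, from $(Z\mathbf 1_{s_0}+\delta\mathbf 1_a)/(Z+\delta)$.

The choice $a=s$ gives the network of da Silva et al., in which nothing upstream of $s$ changes. With $a=s_0$, the extra flow is first carried from $s_0$ to $s$, and $\tilde p_T$ is the output of the ordinary sampler started at $s_0$.

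Let $\Delta(x)$ be the extra flow arriving at $x\in\mathcal X$. For either choice of $a$, Fact 1 gives (see B.1)

$$
\tilde p_T=\frac{Z\pi+\Delta}{Z+\delta},\qquad \Delta\ge0,\qquad \Delta(\mathcal D)=\Delta(\mathcal X)=\delta.\tag{3}
$$

The original proof takes exactly (3) as its starting point, without derivation, and ours uses nothing more. Section 4 explains why the starting distribution must be specified.

### 3.2 Bounds on the total variation

Regular trees already show the form of the answer.

**Remark 1** (Regular trees; da Silva et al., 2025, Remark 1). Let $\mathcal G$ be a tree with branching factor $g$ and depth $h$, let $R$ be constant, and let $s=s_0$. Then

$$
\frac{\delta}{Z+\delta}\Big(1-\frac1g\Big)\le\mathrm{TV}(\tilde p_T,\pi)\le\frac{\delta}{Z+\delta}\Big(1-\frac1{g^h}\Big).
$$

Here $1/g$ is the target mass of all the leaves below $s^\star$, and $1/g^h$ is the mass of one of them. The corresponding two quantities control the general case.

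**Theorem 1** (TV bounds; da Silva et al., 2025, Theorem 1). *For every state graph, every reward, every GFlowNet satisfying DB, and every extra flow of size $\delta\ge0$ through any edge $(s,s^\star)$,*

$$
\frac{\delta}{F(s_0)+\delta}\Big(1-\sum_{x\in\mathcal D}\pi(x)\Big)\le\mathrm{TV}(\tilde p_T,\pi)\le\frac{\delta}{F(s_0)+\delta}\Big(1-\min_{x\in\mathcal D}\pi(x)\Big).\tag{4}
$$

The idea is that a set $A$ gains probability to the extent that it receives more than its proportional share $\delta\pi(A)$ of the extra flow. The set $\mathcal D$ receives all of the extra flow, which gives the lower bound. A set that receives any of it contains a state of $\mathcal D$, so its share is at least $\delta\min_{\mathcal D}\pi$. This gives the upper bound. The proof is in B.2, and it also identifies the extreme cases.

**Corollary 1** (Cases of equality). *Let $\delta>0$ and $R>0$. The lower bound in (4) is attained if and only if $\Delta(x)\ge\delta\pi(x)$ for every $x\in\mathcal D$. The upper bound is attained if and only if all the extra flow reaches a single state that minimizes $\pi$ on $\mathcal D$. Each bound is attained by some extra flow.*

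## 4 The Role of the Starting Distribution

The wording of the original theorem allows another reading: take $a=s$, so that the upstream policy is unchanged, but start every walk at $s_0$. Call the resulting terminal distribution $q$. If $s=s_0$, then $q=\tilde p_T$. Otherwise $q$ need not satisfy (3), and either inequality in (4) can fail for it.

**A four-state illustration.** Take terminal states $x,y$ and the edge flows

$$
s_0\xrightarrow{\,1\,}x,\qquad s_0\xrightarrow{\,2\,}s,\qquad s\xrightarrow{\,1\,}x,\qquad s\xrightarrow{\,1\,}y.
$$

Forward and backward policies proportional to these flows satisfy DB, with $Z=3$, $\pi(x)=2/3$ and $\pi(y)=1/3$. Let $\delta=1$. For either child $s^\star$ of $s$, the set $\mathcal D$ is a singleton, so the two bounds in (4) coincide.

| $s^\star$ | $q(y)$ | $\mathrm{TV}(q,\pi)$ | Both bounds in (4) | Bound violated by $q$ |
|---|---|---|---|---|
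| $y$ | $\frac23\cdot\frac23$ | $1/9$ | $1/6$ | lower |
| $x$ | $\frac23\cdot\frac13$ | $1/9$ | $1/12$ | upper |

The theorem must therefore be read as its original proof reads it, through (3). Our argument still gives valid bounds for $q$.

**Proposition 1** (Walks started only at $s_0$). *Let $a=s$. Let $q$ and $\mu$ be the terminal distributions of the walks that follow $\tilde p_F$ from $s_0$ and from $s$, respectively. Then*

$$
\frac{\delta}{Z}\big(1-\mu(\mathcal D)\big)\le\mathrm{TV}(q,\pi)\le\frac{\delta}{Z}\Big(1-\min_{x\in\mathcal D}\mu(x)\Big).
$$

In both rows of the example $\mu(s^\star)=2/3$, so these bounds give the exact value $1/9$.

## 5 Conclusions and Limitations

**Conclusions.** Both sensitivity bounds follow from computing the probability gained by a set and asking whether that set meets $\mathcal D$. This replaces the three lemmas of the original proof, its two optimizations over the simplex, and its separate calculation for trees.

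**Limitations.** The bounds of Theorem 1 are due to da Silva et al., and the tools used here are standard. The contribution is the shorter derivation and the two complements above. Like the original, the theorem concerns a nonnegative perturbation of one edge in an otherwise balanced network. We do not revisit that paper's results on graph neural networks or evaluation metrics.

## A Related works

**Sensitivity of GFlowNets.** The closest work is da Silva et al. (2025), which contains the only earlier proof of the full bound (4) that we know of. Lei et al. (2026, Proposition 3.3) study rewards added on a subset of the terminal states. In our notation, they state the same lower bound and the weaker upper bound $\delta/(Z+\delta)$. Brunswic et al. (2025, Definition 3.7 and Theorem 3.8) bound the sampling error of a general flow by absorbing its imbalance into the initial and terminal measures. Our treatment of the extra flow as a supply is an instance of that device. Hu et al. (2026) address a different question, bounding the symmetric KL divergence in terms of the expected balance loss.

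**Classical ingredients.** Fact 1 and its inductive proof go back to Bengio et al. (2021) in the case of a single source. Formula (2) is textbook material (Levin & Peres, 2017, Section 4.1). Equation (3) presents $\tilde p_T$ as a contamination of $\pi$ in the sense of Huber (1964), at level $\delta/(Z+\delta)$. It is well known that the contamination level bounds the TV distance from above.

## B Proofs

### B.1 Proof of Fact 1 and Equation (3)

Since $\mathcal G$ is acyclic, the walk visits $v$ at most once, either by starting there or by arriving from a parent. Its visiting probabilities $P$ therefore satisfy

$$
P(v)=\frac{b(v)}{B}+\sum_{u:(u,v)\in\mathcal E}P(u)\,p_F(u,v).
$$

By (1), $F/B$ satisfies the same recursion. Induction along a topological order gives $P=F/B$, which proves Fact 1.

By (1) and condition 2 of Definition 1, the pair $(\tilde F,\tilde p_F)$ satisfies (1) with supply $Z\mathbf 1_{s_0}+\delta\mathbf 1_a$. On $\mathcal X$ we have $\tilde F=R+\Delta=Z\pi+\Delta$, so Fact 1 gives $\tilde p_T=(Z\pi+\Delta)/(Z+\delta)$. Summing over $\mathcal X$ gives $\Delta(\mathcal X)=\delta$. Finally, $\Delta\ge0$ because $e\ge0$, and $\Delta$ vanishes outside $\mathcal D$ by condition 1. ∎

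### B.2 Proof of Theorem 1 and Remark 1

By (3), every $A\subseteq\mathcal X$ satisfies

$$
(Z+\delta)\big(\tilde p_T(A)-\pi(A)\big)=\Delta(A)-\delta\,\pi(A).\tag{5}
$$

*Lower bound.* For $A=\mathcal D$, the right side equals $\delta(1-\pi(\mathcal D))$.

*Upper bound.* Let $m=\min_{x\in\mathcal D}\pi(x)$. If $A$ meets $\mathcal D$, then $\pi(A)\ge m$ and $\Delta(A)\le\delta$, so the right side is at most $\delta(1-m)$. If $A$ misses $\mathcal D$, then $\Delta(A)=0$, so the right side is at most $0\le\delta(1-m)$.

By (2), the maximum of the left side over $A$ is $(Z+\delta)\,\mathrm{TV}(\tilde p_T,\pi)$. This proves (4). ∎

Remark 1 is the case $\pi(\mathcal D)=1/g$ and $m=1/g^h$.

### B.3 Proof of Corollary 1

The right side of (5) is the sum over $x\in A$ of $\Delta(x)-\delta\pi(x)$, and these terms are negative outside $\mathcal D$. Hence $\mathcal D$ maximizes (5) exactly when none of its own terms is negative. This is the condition for equality in the lower bound.

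If all the extra flow reaches a minimizer $x$ of $\pi$ on $\mathcal D$, then $A=\{x\}$ attains the upper bound. Conversely, suppose the upper bound is attained. If $m=1$, then $\mathcal X$ is a singleton and the claim holds. Otherwise the maximum of (5) is $\delta(1-m)>0$. A maximizing set $A$ must then meet $\mathcal D$ and satisfy $\Delta(A)=\delta$ and $\pi(A)=m$. Since $\pi>0$, this set consists of a single minimizer of $\pi$ on $\mathcal D$.

Every $\Delta\ge0$ supported on $\mathcal D$ with total mass $\delta$ comes from an extra flow: for each $x\in\mathcal D$, send $\Delta(x)$ along one path from $a$ through $(s,s^\star)$ to $x$. Taking $\Delta=\delta\pi/\pi(\mathcal D)$ on $\mathcal D$ attains the lower bound. Putting all the mass on one minimizer attains the upper bound. ∎

### B.4 Proof of Proposition 1

Conditioning the walk of Definition 1 on its starting state gives $(Z+\delta)\tilde p_T=Zq+\delta\mu$. Comparing with (3), we get

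$$
Z\big(q(A)-\pi(A)\big)=\Delta(A)-\delta\,\mu(A)\qquad(A\subseteq\mathcal X).
$$

The right side equals $\delta(1-\mu(\mathcal D))$ for $A=\mathcal D$. It is at most $\delta(1-\min_{\mathcal D}\mu)$ if $A$ meets $\mathcal D$, and at most $0$ otherwise. Maximizing over $A$ and applying (2) gives both bounds. ∎
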